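\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\Elo}{\underline{E}}
\newcommand{\Eup}{\overline{E}}
\newcommand{\best}{d^{(1)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ue}{\mathbf{e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{Policy Choice and the Closest Pair of Treatments:\\
Optimal Regret Exponents of Welfare-Efficient Gaussian Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

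\begin{abstract}
We study how fast expected policy regret can decay, at a fixed parameter, in an experiment designed to maximize expected welfare. \citet{Kasy2021} proposed an exponent $\Gamma^*$, which \citet{Ariu2021} refuted. We find the exact answer for Gaussian outcomes with unit variance and priors with a positive continuous density and exponential tails. Among asymptotically Bayes optimal designs, the supremum of the exponent at each parameter is $B=\min_{i\neq j}(\theta_i-\theta_j)^2/8$, where the minimum includes pairs of inferior treatments. For any fixed number of treatments, one such design has exponent at least $\min\{\Gamma^*,B\}$ everywhere. It therefore attains $\Gamma^*$ on the set $\{\Gamma^*\le B\}$, and no design of any kind attains $\Gamma^*$ on a strictly larger set. Finally, a single asymptotically Bayes optimal design attains $B$ at every parameter if and only if there are at most three treatments.
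\end{abstract}

\section{Introduction}

In the policy choice problem of \citet{Kasy2021}, a policymaker runs an adaptive experiment and then implements one of $k$ treatments. The objective is expected welfare under a prior. To justify their algorithm, the authors stated in Theorem~1~(3) that its expected policy regret, at any fixed parameter, decays with the exponent $\Gamma^*$ of an oracle allocation. \citet{Ariu2021} showed that this statement is false. They recovered an optimality theorem by changing the criterion to a posterior weighted regret. The original question remained: if an experiment is designed to maximize expected welfare, how fast can its expected policy regret decay?

We answer this question for Gaussian outcomes with a known common variance, normalized to one, and for priors with a positive continuous density and exponential tails. Call a design \emph{welfare-efficient} if its Bayesian regret is asymptotically equal to that of the optimal dynamic program. The answer is governed by
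\[
B(\theta)=\frac18\min_{i\neq j}(\theta_i-\theta_j)^2,
\]
the exponent of a two-treatment trial between the closest pair. This pair need not contain the best treatment.

First, no welfare-efficient design has an exponent above $B(\theta)$, and this bound is sharp at every $\theta$. Second, one explicit welfare-efficient design attains the smaller of $B$ and the oracle exponent at all parameters simultaneously. It is exactly optimal in the class whenever the gap between the two best treatments exceeds the smallest gap by ten percent or more, and it attains $0.85B$ everywhere. It also recovers the exponent claimed in Theorem~1~(3) on a set of parameters that cannot be enlarged. Third, the class contains a design that is best at every parameter if and only if $k\le3$. For three Gaussian treatments, this gives a positive answer to the question of \citet{Qin2022} on whether a natural class of fixed-budget algorithms has a uniformly optimal member.

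Section~\ref{sec:problem} gives the setting and reviews earlier work. Section~\ref{sec:limits} states the impossibility results, which are proved in Appendix~\ref{app:limits}. Section~\ref{sec:main} presents the design and the main theorem (Theorem~\ref{thm:main}). Its lemmata are stated in Appendix~\ref{app:lemmata}, and the remaining appendices contain the proofs.

\section{Problem Setting and Known Results}
\label{sec:problem}

\subsection*{Problem Setting}
There are $k\ge2$ treatments, also called arms, and $T$ units. The number $k$ is fixed as $T\to\infty$. Unit $t$ receives a treatment $D_t\in\{1,\dots,k\}$, chosen on the basis of past data, and yields an outcome $Y_t\sim\mathcal N(\theta_{D_t},1)$ with independent noise. After $T$ units, the policymaker chooses a policy $d^*_T\in\{1,\dots,k\}$. A \emph{design} specifies an assignment rule and a choice rule for each $T$. Both may be randomized, and observations may be discarded.

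Let $\Theta$ be the set of $\theta\in\RR^k$ with a unique best treatment $\best$, and let $\Delta_d=\theta_{\best}-\theta_d$. The \emph{gaps} of $\theta$ are the numbers $|\theta_i-\theta_j|$ for $i\ne j$. The \emph{top gap} is $\min_{d\neq\best}\Delta_d$. We write $x_+=\max\{x,0\}$, $\ue_d$ for the $d$th unit vector, and $\Phi$ for the standard normal distribution function.

\subsection*{Expected Policy Regret}
The expected policy regret is $\Reg_\theta(T)=\EE_\theta[\Delta_{d^*_T}]$. Its lower and upper exponents are
\[
\Elo(\theta)=\liminf_{T\to\infty}-\frac1T\log\Reg_\theta(T),\qquad
\Eup(\theta)=\limsup_{T\to\infty}-\frac1T\log\Reg_\theta(T).
\]
For $\theta\in\Theta$, the error probability $\PP_\theta(d^*_T\neq\best)$ has the same exponents.

\subsection*{Welfare Efficiency}
Throughout, the prior has a continuous density $\pi$ on $\RR^k$ with $0<\pi(\theta)\le Ce^{-\|\theta\|/C}$ for some $C$. Every nondegenerate normal prior qualifies. Maximizing expected welfare is equivalent to minimizing $\Reg_\pi(T)=\int\Reg_\theta(T)\pi(\theta)\,d\theta$. Let $\Reg^*_\pi(T)$ be the infimum over all designs, which is the value of the dynamic program.

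\begin{definition}
A design is \emph{welfare-efficient} if $\Reg_\pi(T)/\Reg^*_\pi(T)\to1$ as $T\to\infty$.
\end{definition}

\subsection*{Oracle Exponents}
By \citet{Glynn2004}, assigning fixed shares $w$ and choosing the largest sample mean gives the exponent
\[
\Gamma(\theta,w)=\min_{d\neq\best}\frac{\Delta_d^2}{2\,(1/w_{\best}+1/w_d)}.
\]
Maximizing over the simplex, we define
\[
\Gamma^*(\theta)=\max_{w:\,w_{\best}=1/2}\Gamma(\theta,w)\ \le\ \Gamma^\circ(\theta)=\max_w\Gamma(\theta,w).
\]
Here $\Gamma^*$ is the Gaussian form of the exponent in Theorem~1~(3) of \citet{Kasy2021}, and $\Gamma^\circ$ is the exponent of the unconstrained static oracle. Both are at most one eighth of the squared top gap. Since the Gaussian divergence is symmetric, $\Gamma^*$ also equals the posterior exponent $\Lambda^*$ of \citet{Ariu2021}.

\begin{remark}[Uniformly optimal designs]
The counterexample of \citet{Ariu2021} builds on \citet{Carpentier2016} and uses many Bernoulli arms. \citet{Qin2022} then asked whether some desirable class of algorithms has an exponent that bounds every member at every parameter and is attained everywhere by one member. Positive answers are known for two Gaussian arms \citep{Kaufmann2016} and, within a class of stable algorithms, for two Bernoulli arms \citep{Wang2024}. For classes containing all static designs, \citet{Degenne2023} gave a negative answer for large $k$, and \citet{Goldberger2026} did so for every $k\ge3$. Much subsequent work optimizes the worst-case ratio of the exponent to a benchmark \citep{KTH2022,KJH2025,Khair2026}. We instead seek exact exponents at individual parameters.
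\end{remark}

\begin{remark}[Bayesian and frequentist criteria]
\citet{KAKQ2021} showed, for Bernoulli arms, that the optimal Bayesian regret has order $1/T$ and comes from near ties between the two best arms. See also \citet{Kato2025} on the leading constant. We derive the Gaussian constant only as a tool. Two papers are closest to our question. \citet{Komiyama2022} showed that the Bayes optimal design has polynomial regret at a Gaussian parameter with two tied inferior arms. \citet{Li2026} determined when a design whose shares converge to the oracle shares can have a positive exponent. With known Gaussian variances, this is possible exactly when all means are distinct. These results separate zero exponents from positive ones. We determine the value of the best exponent under welfare efficiency.
\end{remark}

\section{Limits on the Exponent}
\label{sec:limits}

Let $\mathcal S=\{\theta\in\Theta:\Gamma^*(\theta)\le B(\theta)\}$.

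\begin{theorem}[Upper bounds on the exponent]
\label{thm:limits}
In the Gaussian setting of Section~\ref{sec:problem}, the following statements hold.
\begin{description}
\item[(1)] Every welfare-efficient design satisfies $\Eup(\theta)\le B(\theta)$ for all $\theta\in\Theta$.
\item[(2)] The same bound holds for every design, welfare-efficient or not, that satisfies $\Elo\ge\Gamma^*$ on $\mathcal S$.
\item[(3)] If $k\ge4$, there are four parameters, each with distinct means, such that every design has $\Elo<B$ at one of them or more.
\end{description}
\end{theorem}

The reason for (1) is that expected welfare is lost mainly at near ties. When two treatments appear tied for first place, an efficient design must give them almost all units. Now suppose that two inferior treatments are close. The design spends few units on the other treatments, so these can look poor at no cost on the exponential scale. The only remaining cost is that of keeping the two close treatments tied, which is $B(\theta)$ per unit.

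The bound can be far below the oracle exponent. At $\theta=(2,0,-1)$, a completely randomized trial has exponent $1/3$. Every welfare-efficient design, including the optimal dynamic program, has exponent at most $1/8$.

Statement (3) uses two disjoint pairs of treatments. When one pair is nearly tied, the design must decide how much to sample the other pair. We show that every such decision is penalized by some continuation of the data.

\section{Main Theorem}
\label{sec:main}

Our design has three components.

\subsection*{Delayed Tracking}
The first component is the delayed optimal tracking device of \citet{KTH2022}. It allows the shares of a round to depend on the same empirical means that enter the error bound for that round.

Given a budget of $N$ units, let $n=\lfloor\sqrt N\rfloor$ and $m=\lfloor(N-kn)/(n+k)\rfloor$. Sample each treatment $n$ times, and let $y^1$ be the vector of sample means. In round $\tau=1,\dots,m$, choose shares $w^\tau$ as a function of $y^1,\dots,y^\tau$. Assign $n^\tau_d=\max\{1,\lceil nw^\tau_d\rceil\}$ new units to treatment $d$, let $\bar Y^\tau_d$ be their mean outcome, and set
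\[
y^{\tau+1}_d=\Big(1-\frac{n^\tau_d}{n}\Big)y^\tau_d+\frac{n^\tau_d}{n}\,\bar Y^\tau_d .
\]
This uses at most $N$ units. Each $y^\tau$ has distinct coordinates almost surely.

\subsection*{Inverse-Gap Voting}
The second component specifies the shares and the choice. Given the current vector $y$, label the treatments so that $y_1>\dots>y_k$, and set
\begin{equation}
\label{eq:weights}
a_d=\Big|y_d-\frac{y_1+y_2}{2}\Big|,\qquad
z_d=\min\Big\{1,\frac{6}{d+2}\Big\},\qquad
\kappa=\Big(\sum_{d=1}^k\frac{z_d}{a_d}\Big)^{-1},\qquad
w_d=\frac{\kappa z_d}{a_d}.
\end{equation}
The \emph{leader} of the round, meaning the treatment with the largest $y_d$, receives $\kappa$ votes. After $m$ rounds, the treatment with the most votes is chosen. The factors $z_d$ decay like the inverse rank, as do the shares of successive rejects \citep{Audibert2010}.

\subsection*{Opening Duel}
The third component turns a \emph{base design}, such as inverse-gap voting, into a welfare-efficient one. Its pilot stage is in the spirit of the two-stage algorithm of \citet{KAKQ2021}.

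Let $n_0=\lceil T^{0.9}\rceil$ and $\bar n=\lfloor(T-(k+1)n_0)/2\rfloor$. Sample each treatment $n_0$ times, and let $i,j$ be the two treatments with the closest pilot means. Then sample $i$ and $j$ in pairs, at most $\bar n$ times. Let $W_\ell$ be the sum of the first $\ell$ differences in outcomes.

As soon as $|W_\ell|>T^{0.9}$, stop the duel and run the base design afresh on the remaining units, of which there are at least $n_0$. If this never happens, choose the treatment with the largest pilot mean, unless it is $i$ or $j$. In that case, choose between $i$ and $j$ by the sign of $W_{\bar n}$.

\begin{theorem}[Optimal exponent under welfare efficiency]
\label{thm:main}
Consider $k\ge2$ Gaussian treatments with unit variance and a prior as in Section~\ref{sec:problem}. The following statements hold.
\begin{description}
\item[(1)] For every $\theta\in\Theta$, the supremum of $\Elo(\theta)$ over welfare-efficient designs equals $B(\theta)$.
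\item[(2)] Inverse-gap voting with the opening duel, which depends on neither $\theta$ nor $\pi$, is welfare-efficient and satisfies
\[
\Elo(\theta)\ \ge\ \min\{\Gamma^\circ(\theta),B(\theta)\}\ \ge\ 0.85\,B(\theta),\qquad\forall\theta\in\Theta.
\]
Whenever $B(\theta)\le\Gamma^\circ(\theta)$, it has the optimal exponent, that is,
\[
-\frac1T\log\Reg_\theta(T)\to B(\theta).
\]
This includes every $\theta$ whose top gap is at least $1.1$ times its smallest gap.
\item[(3)] A welfare-efficient design with $-\frac1T\log\Reg_\theta(T)\to B(\theta)$ for all $\theta\in\Theta$ exists if and only if $k\le3$.
\end{description}
\end{theorem}

The design for $k=3$ in statement (3) uses different shares, which depend on the remaining budget. It is given in Appendix~\ref{app:three}. Its existence is compatible with \citet{Goldberger2026}, because static designs are not welfare-efficient for $k\ge3$.

Theorem~\ref{thm:main}~(2) and Theorem~\ref{thm:limits}~(2) together give a statement about $\Gamma^*$ that involves no prior.

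\begin{corollary}[A maximal set on which $\Gamma^*$ is attainable]
For Gaussian outcomes with unit variance and any $k\ge2$, one design satisfies $\Elo\ge\Gamma^*$ on all of $\mathcal S$. Every design with this property satisfies $\Eup<\Gamma^*$ at every point of $\Theta\setminus\mathcal S$.
\end{corollary}

\begin{remark}[Scope]
\citet{Kasy2021} and \citet{Ariu2021} work with binary outcomes, for which we do not claim sharp exponents. Our results are asymptotic, and the designs are not tuned for small samples. For $k\ge4$, we do not determine the largest fraction of $B$ that one design can attain everywhere.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

We use a standard change of measure, allowing the means to vary over time as in \citet{KTH2022}.

\begin{lemma}
\label{lem:com}
Fix $\theta$. Let $\tilde\PP$ be the law of the experiment when treatment $d$ has a deterministic mean $y_d(t)$ in period $t$, bounded uniformly in $d$, $t$, and $T$. Let $C_T(\theta)=\frac12\sum_{t=1}^T(y_{D_t}(t)-\theta_{D_t})^2$. If $\tilde\PP(A_T\cap\{C_T(\theta)\le cT\})\ge\eta>0$ along a sequence of budgets $T$, then $\PP_\theta(A_T)\ge\exp(-cT-O(\sqrt T))$ along that sequence.
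\end{lemma}

\begin{proof}
We have $\log(d\PP_\theta/d\tilde\PP)=-C_T(\theta)+M_T$, where $M_T$ is a sum of $\tilde\PP$-martingale differences with total variance $O(T)$. By Chebyshev's inequality, $\tilde\PP(M_T<-K\sqrt T)\le\eta/2$ for some $K$. Hence $\PP_\theta(A_T)\ge\frac\eta2\exp(-cT-K\sqrt T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits} (1)}
Let $\mathcal Y_{ij}=\{y\in\RR^k: y_i=y_j>y_d\text{ for all }d\ne i,j\}$, with Lebesgue measure in the coordinates other than $y_j$. Under the prior, the top gap has density
\[
f(\delta)=\sum_{i\ne j}\int_{\mathcal Y_{ij}}\pi\big(y+\tfrac\delta2(\ue_i-\ue_j)\big)\,\mathbf 1\{y_d<y_i-\tfrac\delta2\ \ \forall d\neq i,j\}\,dy,\qquad\delta\ge0 .
\]
By dominated convergence, $f$ is bounded and continuous. Also $f(0)>0$. Appendix~\ref{app:main} exhibits a design with $\limsup T\,\Reg_\pi(T)\le f(0)$, and the proof of that bound does not use Theorem~\ref{thm:limits}. Every welfare-efficient design therefore satisfies the same bound. Fix such a design.

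\textbf{Step 1: A two-point bound with a remainder.}
For $y\in\mathcal Y_{ij}$ and $h>0$, let $\theta^\pm=y\pm h(\ue_i-\ue_j)/\sqrt T$ and
\[
\mathrm{err}_T(y,h)=\PP_{\theta^+}(d^*_T\ne i)+\PP_{\theta^-}(d^*_T\ne j).
\]
Let $N_T$ be the number of units assigned to $i$ or $j$. For the analysis, continue to sample $i$ after the choice, until this pair has $T$ observations. Let $Z_\ell$ be the sum of $\pm(Y-y_i)$ over the first $\ell$ of these observations, with sign $+$ for $i$ and $-$ for $j$.

Under $\PP_y$, the process $Z$ is a standard Gaussian random walk. The likelihood ratios of $\theta^\pm$ against $y$ in the extended experiment are $L^\pm=\exp(\pm hZ_T/\sqrt T-h^2/2)$. Let
\[
\mathcal M=\{Z_T>0,\ d^*_T\neq i\}\cup\{Z_T<0,\ d^*_T\ne j\}.
\]
At least one of $d_T^*\neq i$ and $d_T^*\neq j$ always holds, and $\EE_y\min\{L^+,L^-\}=2\Phi(-h)$. Hence
\begin{equation}
\label{eq:twopoint}
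\mathrm{err}_T(y,h)\ge2\Phi(-h)+\EE_y\big[|L^+-L^-|\,\mathbf 1_{\mathcal M}\big].
\end{equation}

\textbf{Step 2: The remainder vanishes.}
Let $\pi_T(y,h)=\min\{\pi(\theta^+),\pi(\theta^-)\}$ if $i$ and $j$ are the two best treatments under $\theta^\pm$, and let it be zero otherwise. Then $\pi_T(y,h)\to\pi(y)$ locally uniformly. The substitution $\delta=2h/\sqrt T$ gives
\[
T\,\Reg_\pi(T)\ge\sum_{i<j}\int_{\mathcal Y_{ij}}\int_0^\infty4h\,\pi_T(y,h)\,\mathrm{err}_T(y,h)\,dh\,dy .
\]
If $\mathrm{err}_T$ is replaced by $2\Phi(-h)$, the lower limit of the right side is at least $f(0)$. This follows from Fatou's lemma and $\int_0^\infty h\Phi(-h)\,dh=1/4$. Therefore the integral of the nonnegative function $4h\pi_T\cdot(\mathrm{err}_T-2\Phi(-h))$ tends to zero.

It follows that every compact ball $O\subset\mathcal Y_{ij}$ contains points $y^T$ such that $\mathrm{err}_T(y^T,h_T)-2\Phi(-h_T)\to0$ for some $h_T\in[1,2]$. For such $h_T$, we have $|L^+-L^-|\ge2e^{-2}|Z_T|/\sqrt T$, and $Z_T/\sqrt T$ is standard normal. Thus \eqref{eq:twopoint} implies $\PP_{y^T}(\mathcal M)\to0$. In particular, $\PP_{y^T}(d^*_T=j)\to1/2$.

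\textbf{Step 3: The tied pair receives almost all units.}
Fix $\eps,K>0$, and condition on the history up to the choice. On the event $\{N_T\le(1-\eps)T,\ |Z_{N_T}|\le K\sqrt T\}$, each sign of $Z_T$ has conditional probability at least $\Phi(-K/\sqrt\eps)$. At least one of the two signs implies $\mathcal M$. With Kolmogorov's inequality, we obtain
\[
\PP_{y^T}(N_T\le(1-\eps)T)\le K^{-2}+\PP_{y^T}(\mathcal M)/\Phi(-K/\sqrt\eps).
\]
Hence $N_T/T\to1$ in probability under $\PP_{y^T}$.

\textbf{Step 4: Change of measure.}
Given $\theta\in\Theta$, let $i,j$ be a closest pair, with $\theta_j\le\theta_i$. Then $j\ne\best$. Given $\eta>0$, choose $O$ so that $y_i$ is close enough to $(\theta_i+\theta_j)/2$ that each unit assigned to $i$ or $j$ adds at most $B(\theta)+\eta$ to $C_T(\theta)$. Every other unit adds a bounded amount. By Step~3, $C_T(\theta)\le(B(\theta)+2\eta)T$ with probability tending to one. Lemma~\ref{lem:com} with $A_T=\{d^*_T=j\}$ gives $\Eup(\theta)\le B(\theta)+2\eta$. Since $\eta$ is arbitrary, the statement follows. \qed

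\subsection{Proof of Theorem~\ref{thm:limits} (2)}
Take $\theta,i,j$ as in Step~4. Choose $y\in\mathcal Y_{ij}$ with $y_i=(\theta_i+\theta_j)/2$ and with its other coordinates distinct. Let $\theta(u)=y+u(\ue_i-\ue_j)$. For small $u\neq0$, the top gap of $\theta(u)$ is its smallest gap, so $\theta(u)\in\mathcal S$. Giving a share $|u|$ to each treatment outside $\{i,j\}$ shows that $\Gamma^*(\theta(u))=(1-o(1))u^2/2$ as $u\to0$.

Fix $\eps\in(0,1)$. Choose a small $u>0$ and then a smaller $\delta\in(0,\eps)$ such that $(1-\eps)(u+\delta)^2/2<\Gamma^*(\theta(u))$. Under $\theta(-\delta)\in\mathcal S$, the design chooses $j$ with probability tending to one. Moreover, $\PP_{\theta(-\delta)}(N_T\le(1-\eps)T)\to0$. Otherwise Lemma~\ref{lem:com} would give $\Elo(\theta(u))\le(1-\eps)(u+\delta)^2/2$, contrary to the assumption.

We now apply Lemma~\ref{lem:com} to pass from $\theta(-\delta)$ to $\theta$. It gives $\Eup(\theta)\le B(\theta)+O(\eps)$, and we let $\eps\to0$. \qed

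\subsection{Proof of Theorem~\ref{thm:limits} (3)}
We list only the first four coordinates of each vector. Every treatment $d\ge5$ has mean $-d$ throughout. The four parameters are
\[
\theta^{\mathrm I\pm}=\big(\pm\tfrac12,\mp\tfrac12,-\tfrac32,-\tfrac52\big),\qquad
\theta^{\mathrm{II}\pm}=\big(\tfrac12,-\tfrac12,2\pm\tfrac12,2\mp\tfrac12\big).
\]
Each has $B=1/8$. Let $T$ be even and $\delta=1/200$. We define two laws, I and II. Under both, the means in the first half of the experiment are $(\frac\delta2,-\frac\delta2,-\frac32,-\frac52)$. In the second half, they are $(-\frac\delta2,\frac\delta2,-\frac32,-\frac52)$ under law I and $(\frac12,-\frac12,2,2)$ under law II.

Let $\lambda T$ be the number of units in the first half that are assigned to treatments $d\ge3$. Its distribution is the same under both laws. Under laws I and II, respectively,
\begin{align*}
8C_T(\theta^{\mathrm I\pm})/T&\le(\tfrac12-\lambda)(1\mp\delta)^2+\tfrac12(1\pm\delta)^2\le1+\delta^2-\lambda(1-\delta)^2,\\
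8C_T(\theta^{\mathrm{II}\pm})/T&\le\tfrac12(1-\delta)^2+100\lambda+\tfrac12 .
\end{align*}
The first bound is below $1-10^{-6}$ if $\lambda\ge1/30000$. The second is below $1-10^{-6}$ if $\lambda<1/30000$. One of these two events has probability at least $1/2$.

The two parameters attached to that event have different best treatments. So for one of them, with probability at least $1/4$ under the corresponding law, the choice is wrong and $C_T\le(1-10^{-6})T/8$. One of the four parameters arises in this way for infinitely many $T$, and Lemma~\ref{lem:com} gives $\Elo<1/8$ there. \qed

\section{Lemmata}
\label{app:lemmata}

For a run of delayed tracking, define
\[
Q_\tau(\theta)=\sum_{d=1}^k w^\tau_d\,(y^\tau_d-\theta_d)^2 .
\]
We say that a base design \emph{guarantees} $F:\Theta\to[0,\infty)$ if there are constants $K$ and $N_0$ such that, for all budgets $N\ge N_0$ and all $\theta\in\Theta$,
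\[
\PP_\theta(d^*_N\neq\best)\le\exp\big(-(N-K\sqrt N)F(\theta)+K\sqrt N\log N\big).
\]

\begin{lemma}[Gaussian form of the tracking bound of \citet{KTH2022}]
\label{lem:track}
There are constants $K$ and $N_0$, depending only on $k$, such that for $N\ge N_0$, any rule for the shares, any $\theta$, and any $c\ge0$,
\[
\PP_\theta\Big(\sum_{\tau=1}^mQ_\tau(\theta)\ge2(m-10)c\Big)\le\exp\big(-(N-K\sqrt N)c+K\sqrt N\log N\big).
\]
\end{lemma}

\begin{lemma}[Opening duel]
\label{lem:duel}
Suppose that a base design guarantees $F$, where $cB\le F\le B$ for some $c>0$. With the opening duel, it satisfies $\Elo\ge F$ on $\Theta$ and $\limsup T\,\Reg_\pi(T)\le f(0)$.
\end{lemma}

\begin{lemma}[Voting inequality]
\label{lem:vote}
Let $y$ have distinct coordinates, let $w$ and $\kappa$ be given by \eqref{eq:weights}, and let $Q=\sum_dw_d(y_d-\theta_d)^2$. Suppose that all gaps of $\theta$ are at least $2u>0$.
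\begin{description}
\item[(a)] If the leader is not $\best$, then $Q\ge u^2$.
\item[(b)] Suppose also that $\Gamma^\circ(\theta)\ge u^2/2$. Then $Q\ge u^2-4u\kappa$ if the leader is $\best$, and $Q\ge u^2+4u\kappa$ otherwise.
\end{description}
\end{lemma}

\begin{lemma}[Three treatments]
\label{lem:three}
Let $k=3$ and $m>10$. There is a rule for the shares with the following property. For every sequence $y^1,\dots,y^m$, all $\theta$ with $\sum_\tau Q_\tau(\theta)<2(m-10)B(\theta)$ order the treatments in the same way.
\end{lemma}

Lemmata~\ref{lem:track} and \ref{lem:duel} are proved in Appendix~\ref{app:aux}. Lemmata~\ref{lem:vote} and \ref{lem:three} are deterministic and form the core of the argument. They are proved in Appendices~\ref{app:vote} and \ref{app:three}.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The Fatou bound in Step~2 of Appendix~\ref{app:limits} applies to every design, so $\liminf T\,\Reg^*_\pi(T)\ge f(0)$. Every design produced by Lemma~\ref{lem:duel} is therefore welfare-efficient.

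\subsection{Proof of Theorem~\ref{thm:main} (2)}
Let $F=\min\{\Gamma^\circ,B\}$. Consider $\theta$ with $F(\theta)>0$, and apply Lemma~\ref{lem:vote}~(b) in each round with $u^2=2F(\theta)$. If the choice is wrong, the other treatments together have at least as many votes as $\best$. Summing over rounds gives $\sum_\tau Q_\tau(\theta)\ge2mF(\theta)$. By Lemma~\ref{lem:track}, inverse-gap voting guarantees $F$.

Next, we compare $\Gamma^\circ$ with $B$. There is nothing to prove if $B=0$, so rescale to make the smallest gap one. Then $B=1/8$. If positive numbers $n_d$ satisfy $1/n_{\best}+1/n_d\le\Delta_d^2$ for all $d\neq\best$, then $\Gamma^\circ\ge1/(2\sum_dn_d)$.

The $i$th best of the inferior treatments has $\Delta\ge i$. Give it $1/(i^2-\frac12)$, and let $n_{\best}=2$. The total is at most $4+\frac27+\sum_{i\ge3}(i^2-1)^{-1}=4+\frac27+\frac5{12}<4/0.85$. Hence $\Gamma^\circ\ge0.85B$.

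If the top gap is at least $1.1$, the same treatment has $\Delta\ge i+0.1$. Give $2/1.21$ to each of the two best treatments, and use $1/(i^2-\frac14)$ for $i\ge2$. The total is at most $4/1.21+\frac23<4$. Hence $\Gamma^\circ\ge B$.

Lemma~\ref{lem:duel} now applies, and Theorem~\ref{thm:limits}~(1) supplies the matching upper bound where $F=B$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (1)}
Fix a treatment $i$ and $\eta\in(0,\frac12)$. Use delayed tracking with the shares \eqref{eq:weights}. Choose $i$ if it leads in at least $\eta m$ rounds, and otherwise choose the most frequent leader.

If the choice is wrong, inferior treatments lead in at least $\eta m$ rounds. If in addition $\best=i$, they lead in at least $(1-\eta)m$ rounds. In each such round, $Q_\tau(\theta)\ge2B(\theta)$ by Lemma~\ref{lem:vote}~(a). By Lemma~\ref{lem:track}, this base design guarantees $(1-\eta)B$ where $\best=i$, and $\eta B$ elsewhere. Apply Lemma~\ref{lem:duel} and let $\eta\to0$. Theorem~\ref{thm:limits}~(1) gives the reverse inequality. \qed

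\subsection{Proof of Theorem~\ref{thm:main} (3)}
For $k=2$, we have $\Gamma^\circ=B$, and statement (2) applies. For $k=3$, use the rule of Lemma~\ref{lem:three}. Choose the common best treatment of the parameters that satisfy the inequality in that lemma, and choose arbitrarily if there are none. An error implies that the true $\theta$ violates the inequality. By Lemma~\ref{lem:track}, this base design guarantees $B$. Lemma~\ref{lem:duel} and Theorem~\ref{thm:limits}~(1) then give the claim. For $k\ge4$, the claim is Theorem~\ref{thm:limits}~(3). \qed

\section{Proofs of Lemmata~\ref{lem:track} and \ref{lem:duel}}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Convexity of the square gives
\[
n(y^{\tau+1}_d-\theta_d)^2+n^\tau_d(y^\tau_d-\theta_d)^2\le n(y^\tau_d-\theta_d)^2+n^\tau_d(\bar Y^\tau_d-\theta_d)^2 .
\]
We sum over $\tau$ and $d$ and use $nw^\tau_d\le n^\tau_d$ to obtain
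\[
n\sum_\tau Q_\tau(\theta)\le\sum_dn(y^1_d-\theta_d)^2+\sum_{\tau,d}n^\tau_d(\bar Y^\tau_d-\theta_d)^2=:\chi .
\]
Given the past, each term is the square of a standard normal variable. Thus $\chi$ is chi-squared with $k(m+1)$ degrees of freedom, and Markov's inequality gives $\PP(\chi\ge2x)\le\eps^{-k(m+1)/2}e^{-(1-\eps)x}$ for $\eps\in(0,1)$. Take $\eps=N^{-1/2}$ and $x=n(m-10)c$. The result follows from $m=O(\sqrt N)$ and $n(m-10)=N-O(\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
We may suppose that $W_1,\dots,W_{\bar n}$ are all generated, even if the duel stops early. Let $\gamma=|\theta_i-\theta_j|$ for the selected pair, so that $\gamma^2\ge8B(\theta)$.

\textbf{Step 1: The exponent.}
Given the pilot, a Chernoff bound yields
\[
\PP_\theta(|W_\ell|\le T^{0.9})\le\exp(-\ell\gamma^2/4+\gamma T^{0.9}/2)\le\exp(-2\ell B(\theta)+o(T)).
\]
The duel therefore runs to its end with probability at most $\exp(-TB(\theta)+o(T))$. A stop at step $\ell$ requires $|W_{\ell-1}|\le T^{0.9}$. The probability of such a stop followed by an error is thus at most $\exp(-2\ell B(\theta)-(T-2\ell)F(\theta)+o(T))$, uniformly in $\ell$. Summing over $\ell$ and using $F\le B$ gives $\Elo(\theta)\ge F(\theta)$.

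\textbf{Step 2: The Bayesian regret.}
Let $\rho=T^{-0.44}$. Let $\mathcal G$ be the event that all pilot means are within $\rho$ of the truth and that $|W_\ell-\ell(\theta_i-\theta_j)|\le\bar n\rho$ for all $\ell\le\bar n$. The probability of its complement is smaller than any power of $1/T$, uniformly in $\theta$. Since $\pi$ has finite moments, such events contribute $o(1/T)$ to $\Reg_\pi(T)$.

Suppose that $\mathcal G$ holds and the duel stops. Then $\gamma\ge2T^{-0.1}-\rho$, and every gap is at least $\gamma-4\rho\ge T^{-0.1}$ for large $T$. For such $\theta$, we have $F(\theta)\ge cT^{-0.2}/8$. Since the base design has $N\ge T^{0.9}$ units, its error probability is also uniformly smaller than any power of $1/T$.

Suppose that $\mathcal G$ holds and the duel does not stop. Then the regret is at most $3\rho$, so an error requires a top gap $\delta\le3\rho$. Parameters with two different pairs at distance at most $7\rho$ have prior mass $O(\rho^2)$, and they contribute $O(\rho^3)=o(1/T)$. For any other parameter with $\delta\le3\rho$, the pilot selects the two best treatments, and one of them has the largest pilot mean. An error then requires $W_{\bar n}$ to have the wrong sign. The contribution is at most
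\[
\int_0^\infty\delta\,\Phi\big(-\delta\sqrt{\bar n/2}\big)f(\delta)\,d\delta=\frac{f(0)+o(1)}{2\bar n}=\frac{f(0)+o(1)}{T}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:vote}}
\label{app:vote}

\textbf{Step 1: Normalization.}
Rescale so that $u=1$. All gaps of $\theta$ are then at least $2$. Label the treatments so that $y_1>\dots>y_k$, and translate so that $y_1+y_2=0$. With $a=a_1=a_2\le a_3\le\dots\le a_k$, we have $y_1=a$ and $y_d=-a_d$ for $d\ge2$. Set
\[
t=\tfrac12|\theta_1-\theta_2|\ge1,\qquad x=\tfrac12(\theta_1+\theta_2),\qquad p=x+t=\max\{\theta_1,\theta_2\},\qquad e=(1-p)_+ .
\]
If $e>0$, then $x<0$ and $|x|=t-1+e$. Define
\[
G=2a+\frac{2(t^2+x^2-1)}{a}-4(t-1)+\sum_{d\ge3}z_d\Big(a_d+2\theta_d+\frac{\theta_d^2-1}{a_d}\Big).
\]
We have $(Q-1)/\kappa=\sum_dz_d\big((y_d-\theta_d)^2-1\big)/a_d$. This equals $G-4$ if $\theta_1>\theta_2$, and it equals $G+8t-4\ge G+4$ if $\theta_2>\theta_1$. It suffices to prove three claims:
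\begin{enumerate}
\item[(i)] $G\ge-1.22$ in all cases.
\item[(ii)] $G\ge0$ if $\best\in\{1,2\}$ and $\Gamma^\circ(\theta)\ge1/2$.
\item[(iii)] $G\ge8$ if $\best\ge3$.
\end{enumerate}

\textbf{Step 2: A common lower bound, and claim (i).}
For $b\ge1$, let $\psi(b)=2b-2\sqrt{b^2-1}$. The function $\psi$ is convex and decreasing, and $b\psi(b)$ is decreasing. We have $\psi(1)=2$, $\psi(3)<0.3432$, $\psi(5)<0.2021$, and $\psi(7)<0.1436$.

Suppose that numbers $b_d\ge3$, indexed by some of the $d\ge3$, are at least $2$ apart. The rearrangement inequality and comparison of a convex series with its integral give
\begin{equation}
\label{eq:loss}
\sum_dz_d\psi(b_d)\le\psi(3)+\psi(5)+1.006\sum_{i\ge3}\frac{6}{(i+4)(2i+1)}\le0.5453+1.006\cdot\frac67\log\frac{13}6<1.22 .
\end{equation}

Call $\theta$ \emph{regular} if $t<2$, $x\le2$, and $p\ge-1$. In that case no mean lies between $\theta_1$ and $\theta_2$. So each $d\ge3$ has either $\theta_d\ge p+2\ge1$ or $\theta_d\le x-t-2\le-1$.

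If $\theta$ is not regular, call $d\ge3$ \emph{shallow} when $-3<\theta_d<1$. If $\theta$ is regular, no treatment is called shallow. Let $\nu\le2$ be the number of shallow treatments. For $d\ge3$, let $r_d=|\theta_d|$ if $d$ is shallow and $r_d=\sqrt{\theta_d^2-1}$ otherwise. Define
\[
\psi_d=(-2\theta_d-2r_d)_+,\qquad h_d=a_d+2\theta_d+\frac{r_d^2}{a_d}+\psi_d\ge0 .
\]
Thus $\psi_d=\psi(-\theta_d)$ if $d$ is not shallow and $\theta_d\le-1$, and $\psi_d=0$ otherwise.

For each shallow $d$, we bound the term $-z_d/a_d$ in $G$ from below by $-1/a$. Minimizing the terms that involve $a$ then yields
\begin{equation}
\label{eq:G}
G\ge U-\sum_{d\ge3}z_d\psi_d+\sum_{d\ge3}z_dh_d,\qquad U=4\sqrt{t^2+x^2-1-\nu/2}-4(t-1).
\end{equation}
Let $V=U-x_+$ if $\theta$ is regular, and let $V=U$ otherwise. We show that
\begin{equation}
\label{eq:base}
G\ge V-1.22+\sum_{d\ge3}z_dh_d
\end{equation}
and that
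\begin{equation}
\label{eq:V}
V\ge3.7e,\qquad V\ge1.65\ \text{ if $\theta$ is not regular},\qquad V\ge1.65+2e\ \text{ if }t\ge2 .
\end{equation}
Claim (i) follows from these bounds.

\emph{The regular case.} For each treatment $d\ge3$ with $\theta_d<x$, let $\beta_d=x-\theta_d\ge3$. Sums over $\beta_d$ below run over these treatments. If $0\le x\le2$, convexity gives
\[
\psi_d=\psi(\beta_d-x)\le\psi(\beta_d)+\tfrac x2\big(\psi(\beta_d-2)-\psi(\beta_d)\big).
\]
The intervals $(\beta_d-2,\beta_d)$ are disjoint, so the differences on the right sum to at most $\psi(1)=2$. If $x<0$, then $\psi_d\le\psi(\beta_d)$. In both cases $\sum z_d\psi_d\le\sum z_d\psi(\beta_d)+x_+$, and \eqref{eq:base} follows from \eqref{eq:loss}.

By the Cauchy--Schwarz inequality, $4\sqrt{t^2-1+x^2}\ge\sqrt{15}\sqrt{t^2-1}+|x|$. Therefore
\begin{equation}
\label{eq:regular}
V\ge U_0(t):=\sqrt{15}\sqrt{t^2-1}-4(t-1),\qquad G\ge U_0(t)-\sum z_d\psi(\beta_d).
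\end{equation}
The function $U_0$ is concave, with $U_0(1)=0$, $U_0(1.08)>1.25$, and $U_0(2)>2.7$. Hence $V\ge0$. If $e>0$, then $V=U\ge4|x|-4(t-1)=4e$.

\emph{The other cases.} Here $\psi_d>0$ only if $\theta_d\le-3$, so \eqref{eq:base} follows directly from \eqref{eq:loss} and \eqref{eq:G}. It remains to check \eqref{eq:V}.

If $t\ge2$, then $U\ge4\sqrt{t^2-2}-4(t-1)\ge4(\sqrt2-1)>1.65$. If also $e>0$, then $U\ge4|x|-4(t-1)=4e$. In that case the Cauchy--Schwarz inequality and $\sqrt{t^2-2}\ge t-0.6$ also give
\[
U\ge2.4\sqrt{t^2-2}+3.2|x|-4(t-1)\ge2.56+3.2e .
\]

If $t<2$ and $x>2$, then $e=0$ and $U\ge4t-4(t-1)=4$.

If $t<2$ and $p<-1$, then $|x|\ge e>2$. All shallow means lie in $[p+2,1)$, so $\nu=2$ requires $p<-3$ and hence $|x|>4$. In either case $\sqrt{x^2-\nu/2}\ge|x|-0.13$. Thus $U\ge4e-0.52\ge3.7e>1.65$.

\textbf{Step 3: Claim (ii).}
By \eqref{eq:base}--\eqref{eq:regular}, we have $G\ge0$ unless $\theta$ is regular and $t<1.08$. Consider this remaining case. Since $\best\in\{1,2\}$, every $d\ge3$ has $\Delta_d=\beta_d+t$.

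As $\Gamma^\circ\ge1/2$, there are shares $\omega$ with $1/\omega_{\best}+1/\omega_d\le\Delta_d^2$ for all $d\ne\best$. They satisfy $\omega_1+\omega_2\ge t^{-2}$ and $\omega_d\ge\Delta_d^{-2}$. Hence $\sum_{d\ge3}\Delta_d^{-2}\le1-t^{-2}$.

The function $(\beta+1.08)\psi(\beta)$ is decreasing. At $\beta=3,5,7$, it is below $1.401$, $1.229$, and $1.161$, respectively. Also $\sum_{d\ge5}z_d^2\le36/6.5$. By rearrangement,
\[
\sum_{d\ge3}\big(z_d\Delta_d\psi(\beta_d)\big)^2\le1.401^2+1.229^2+1.161^2\cdot\frac{36}{6.5}<3.31^2 .
\]
The Cauchy--Schwarz inequality now gives $\sum z_d\psi(\beta_d)\le3.31\sqrt{1-t^{-2}}$.

On the other hand, let $q=\sqrt{(t-1)/(t+1)}\le0.2$. Then $U_0(t)=t(\sqrt{15}-4q)\sqrt{1-t^{-2}}$. Since $t\ge1+2q^2$ and $\sqrt{15}-4q\ge3$,
\[
t(\sqrt{15}-4q)\ge3.87-4q+6q^2\ge3.31 .
\]
Claim (ii) follows from \eqref{eq:regular}.

\textbf{Step 4: Claim (iii).}
Let $j=\best\ge3$ and $\sigma=\theta_j$. By \eqref{eq:base}, it suffices to show that $V+\sum z_dh_d\ge9.22$.

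\emph{Case 1: $\theta_d>p$ for all $d$ with $3\le d<j$.} This includes $j=3$. The spacing of the means gives $\sigma\ge p+2(j-2)\ge2j-3-e$. Since $r_j\ge\sigma-1$, we have $h_j\ge2\sigma+2r_j\ge8j-14-4e$. Also $z_j(8j-14)\ge10$. Therefore
\[
V+z_jh_j\ge3.7e+(10-4e)_+\ge9.25 .
\]

\emph{Case 2: $\theta_d<p$ for some $d$ with $3\le d<j$.} Then $j\ge4$. Let $i$ have the smallest mean among $3,\dots,j-1$, and let $b=-\theta_i$. Put $H=2j-2$ if $\theta_i$ is below both $\theta_1$ and $\theta_2$. Otherwise $\theta_i$ lies between them, so $t\ge2$, and we put $H=2j-4$. Counting the means in $[\theta_i,\sigma]$ gives $\sigma+b\ge H$.

Since $a_j\ge a_i$, we have $a_j+a_i\ge0.04a_j+1.96a_i$. The inequality of arithmetic and geometric means yields
\[
h_j+h_i\ge2\sigma+0.4r_j+2\theta_i+2.8r_i+\psi_i\ge2\sigma+0.4r_j+0.8r_i .
\]
We claim that
\[
e\ge(3-\sigma)_+,\qquad r_j\ge\sqrt2\,(\min\{\sigma,3\}-1),\qquad r_i\ge b-0.18-\tfrac12(\sigma-3)_+ .
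\]
The first bound follows from $\sigma\ge p+2$. The second follows from the concavity of $\sqrt{s^2-1}$ on $[1,3]$. For the third, we have $r_i\ge b-0.18$ unless $\theta$ is regular and $1\le b<3$. In that case $H\ge6$, so $3-b\le\sigma-3$, and $r_i\ge\sqrt2(b-1)\ge b-0.18-\frac12(3-b)$.

Combining these bounds with $b\ge H-\sigma$, we obtain
\[
2e+h_j+h_i\ge0.8H-0.144+\Big[2(3-\sigma)_++1.2\sigma+0.4\sqrt2\,(\min\{\sigma,3\}-1)-0.4(\sigma-3)_+\Big].
\]
The bracket decreases for $\sigma\le3$ and increases for $\sigma\ge3$. Its minimum exceeds $4.73$. Hence $2e+h_j+h_i\ge0.8H+4.58$.

Recall that $z_j\le z_i\le1$. If $H=2j-2$, then $V\ge2e$ gives
\[
V+z_jh_j+z_ih_i\ge\frac{6(1.6j+2.98)}{j+2}\ge9.38 .
\]
If $H=2j-4$, this bound loses at most $1.6$, which is covered by $V\ge1.65+2e$. This proves claim (iii) and the lemma. \qed

\section{Proof of Lemma~\ref{lem:three}}
\label{app:three}

Let $\mu(\theta)$ be the median of $\theta_1-\theta_2$, $\theta_2-\theta_3$, and $\theta_3-\theta_1$. Then $|\mu|$ is the smallest gap, so $B=\mu^2/8$. The sign of $\mu$ determines the ordering of the treatments up to a cyclic shift. Write $q_\tau=4Q_\tau$, and call $\theta$ \emph{plausible} if $\sum_\tau q_\tau(\theta)<(m-10)\mu(\theta)^2$. We show first that plausible parameters share the sign of $\mu$, and then that they share the cyclic shift.

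A \emph{frame} is a cyclic shift $(a,b,c)$ of $(1,2,3)$. It defines the coordinates $\ell(\theta)=\theta_a-\theta_b$ and $\zeta(\theta)=(2\theta_c-\theta_a-\theta_b)/3$. In any frame,
\begin{equation}
\label{eq:mu}
\mu=\ell\quad\text{if }|\zeta|\ge|\ell|,\qquad\mu=(3|\zeta|-\ell)/2\quad\text{if }|\zeta|\le\ell .
\end{equation}

\textbf{Step 1: The rule.}
Let $s(t)=m+20-t$ and $S(0)=0$. In round $\tau$, let $v=S(\tau-1)/s(\tau-1)$. Use a frame in which $a,b$ is a closest pair of $y^\tau$. Put $\delta=\ell(y^\tau)$ and $A=\zeta(y^\tau)$, so that $|A|\ge|\delta|$. Let $\eps$ be the largest number in $[0,\frac13]$ such that
\begin{equation}
\label{eq:eps}
\eps A^2\le\frac{\delta^2}3+\frac{\xi^2}2,\qquad\text{where }\kappa=(1-\eps)\delta\text{ and }\xi=\kappa+v .
\end{equation}
Use the shares $w_a=w_b=(1-\eps)/2$ and $w_c=\eps$, and set $S(\tau)=S(\tau-1)+\kappa$.

Equality holds in \eqref{eq:eps} if $\eps<\frac13$. In all cases $\eps A^2\ge\delta^2/3$. Let $g=9(1-\eps)\in[6,9]$ and $H_\eps=(1-\eps)\ell^2+g\eps\zeta^2$. Bounding a weighted second moment by the weighted variance gives
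\begin{equation}
\label{eq:q}
q_\tau(\theta)\ge H_\eps(\theta-y^\tau)=(1-\eps)(\ell-\delta)^2+g\eps(\zeta-A)^2 .
\end{equation}

\textbf{Step 2: An inequality for one parameter.}
We show that, for every $\theta$,
\begin{equation}
\label{eq:one}
q_\tau(\theta)-\mu^2\ge-2\kappa\mu+0.6(\kappa^2-\xi^2).
\end{equation}
Let $\Psi=(1-\eps)(\ell-\delta)^2+g\eps(|\zeta|-|A|)^2-\mu^2+2\kappa\mu$. By \eqref{eq:q}, it suffices to show that $\Psi\ge0.6(\kappa^2-\xi^2)$.

If $|\zeta|\ge|\ell|$, then $\mu=\ell$. We use $\ell^2\le\zeta^2$, minimize over $\zeta$, and apply \eqref{eq:eps} with $g/(g-1)\le1.2$. This gives
\[
\Psi\ge(1-\eps)\delta^2-\frac{g}{g-1}\eps A^2\ge(1-\eps)\delta^2\,\frac{5-9\eps}{8-9\eps}-0.6\xi^2\ge0.6(\kappa^2-\xi^2).
\]
The last step is $5-9\eps\ge0.6(1-\eps)(8-9\eps)$, which holds on $[0,\frac13]$.

If $|\zeta|<|\ell|$, we may assume $\ell>0$, because $\Psi$ is unchanged when $\ell$ and $\delta$ both change sign. Write $|\zeta|=z$ and $\ell=z+2r$, so that $\mu=z-r$ by \eqref{eq:mu}. On the quadrant $z,r\ge0$, the function $\Psi$ is a polynomial with quadratic part
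\[
(g-1)\eps z^2+(6-4\eps)zr+(3-4\eps)r^2 .
\]
This form equals $(g-1)\eps-3<0$ at $(1,-1)$. So $\Psi$ is concave on each segment $z+r=\text{constant}$, and it suffices to check the two axes. The axis $r=0$ was treated above. On the axis $z=0$, we use $\eps A^2\ge\delta^2/3$ and minimize over $r$:
\[
\Psi=(3-4\eps)r^2-6\kappa r+(1-\eps)\delta^2+g\eps A^2\ge(1-\eps)\delta^2\,\frac{3-7\eps}{3-4\eps}\ge0.6\kappa^2 .
\]
The last step is $3-7\eps\ge6\eps^2$, which also holds on $[0,\frac13]$.

\textbf{Step 3: An inequality for two parameters.}
Let $\theta$ and $\theta'$ have different orderings, with $\mu=\mu(\theta)>0$ and $\mu'=\mu(\theta')>0$. After exchanging them if necessary, there is a frame, which we call their \emph{own frame}, in which $\theta_c>\theta_a>\theta_b$ and $\theta'_a>\theta'_b>\theta'_c$. In this step, $\ell,\zeta,\ell',\zeta'$ are their coordinates in that frame. Set
\[
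h=\theta_c-\theta_a,\qquad h'=\theta'_b-\theta'_c,\qquad\alpha=\frac{h'}{h+h'}.
\]
Then $\mu=\min\{h,\ell\}$, $\mu'=\min\{h',\ell'\}$, $\zeta=(2h+\ell)/3$, and $\zeta'=-(2h'+\ell')/3$.

Let $\langle\cdot\rangle$ denote the average with weight $\alpha$ on $\theta$ and $1-\alpha$ on $\theta'$. Put $\gamma=\langle\mu\rangle$ and $M=\langle\mu^2\rangle\ge\gamma^2$. These numbers do not depend on the round. We show that
\begin{equation}
\label{eq:two}
\langle q_\tau\rangle-M\ge\min\Big\{\frac{\gamma^2}2,\ -2\gamma\kappa+\frac{20}9\xi^2\Big\}.
\end{equation}

We will use two facts. First, by \eqref{eq:q}, $\langle q_\tau\rangle\ge\alpha(1-\alpha)H_\eps(\theta-\theta')$, with $H_\eps$ taken in the frame of the round. Second,
\begin{equation}
\label{eq:var}
\alpha(1-\alpha)(\zeta-\zeta')^2\ge\alpha(1-\alpha)(h+h')(\mu+\mu')=\alpha h\mu+(1-\alpha)h'\mu'\ge M .
\end{equation}
Here the first inequality is $(2X+Y)^2\ge9XY$ for $X=h+h'\ge Y=\mu+\mu'$.

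\emph{Case 1: The round does not use the own frame.} Since $g\ge6$, we have $H_\eps\ge(1-3\eps)H_0+3\eps H_{1/3}$. The form $H_{1/3}$ is $\frac49$ times the sum of the three squared differences, so it does not depend on the frame. Evaluating it in the own frame and using \eqref{eq:var} gives $\alpha(1-\alpha)H_{1/3}(\theta-\theta')\ge2M$.

Next, $H_0(\theta-\theta')$ equals $(h+h'+\ell')^2$ or $(h+h'+\ell)^2$. The two cases are symmetric, so consider the first. We use $hh'=\alpha h^2+(1-\alpha)h'^2$ and $\gamma\le(1-\alpha)(h'+\mu')$ to obtain
\[
\alpha(1-\alpha)(h+h'+\ell')^2-M\ge(1-\alpha)(h'^2+2h'\mu'-\mu'^2)\ge\tfrac12(1-\alpha)(h'+\mu')^2\ge\frac{\gamma^2}2 .
\]
Both forms thus give at least $M+\gamma^2/2$, and \eqref{eq:two} holds.

\emph{Case 2: The round uses the own frame and $\eps\ge2/9$.} Then $g\eps\ge14/9$. By \eqref{eq:var}, $\langle q_\tau\rangle\ge\frac{14}9M\ge M+\gamma^2/2$.

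\emph{Case 3: The round uses the own frame and $\eps<2/9$.} Then $g\ge7$, and equality holds in \eqref{eq:eps}. Since $\ell\ge\mu$, we have $(\ell-\delta)^2\ge(\ell-\delta-\mu)^2+\mu^2-2\mu\delta$, and likewise for $\theta'$. Let $\lambda=\langle\ell\rangle-\delta-\gamma$. From \eqref{eq:q}, \eqref{eq:var}, and Jensen's inequality,
\[
\Omega:=\langle q_\tau\rangle-M+2\gamma\kappa\ge6\eps\gamma^2+\tfrac79\lambda^2+7\eps(A-\langle\zeta\rangle)^2 .
\]
The choice of $\alpha$ gives $\langle\zeta\rangle=(\alpha\ell-(1-\alpha)\ell')/3$, so $|\langle\zeta\rangle|\le\langle\ell\rangle/3\le(|\lambda|+\gamma+|\delta|)/3$. By the Cauchy--Schwarz inequality and $\frac17+\frac2{63}+\frac1{54}<\frac15$,
\[
\sqrt\eps\,|A|\le\sqrt\eps\,|A-\langle\zeta\rangle|+\frac{\sqrt\eps}3\big(|\lambda|+\gamma+|\delta|\big)\le\sqrt{\Omega/5}+\frac{|\delta|}{3\sqrt3}.
\]
The same inequality also gives
\[
\sqrt\eps\,|A|=\sqrt{\delta^2/3+\xi^2/2}\ge\frac{|\delta|}{3\sqrt3}+\frac23|\xi| .
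\]
Hence $\Omega\ge\frac{20}9\xi^2$, which proves \eqref{eq:two}.

\textbf{Step 4: Plausible parameters share the sign of $\mu$.}
Extend $S$ linearly to $t\in[0,m]$, and regard $q,\kappa,\xi$ as constant during each round. Let $v(t)=S(t)/s(t)$ and $\tilde\xi(t)=\kappa+v(t)$. During a round, $s\tilde\xi=\kappa s+S$ is constant. Since $s\ge20$, the function $\tilde\xi$ has the sign of $\xi$, and
\begin{equation}
\label{eq:xi}
|\xi|\le|\tilde\xi(t)|\le1.05\,|\xi| .
\end{equation}
The derivative of $S^2/s$ is $\tilde\xi^2-\kappa^2\ge\xi^2-\kappa^2$. Integrating \eqref{eq:one} therefore gives
\begin{equation}
\label{eq:int}
\int_0^tq(\theta)\ge t\mu^2-2\mu S(t)-0.6\frac{S(t)^2}{s(t)}=(m+20)\mu^2-s(t)\big(\mu^2+2\mu v(t)+0.6v(t)^2\big).
\end{equation}

Suppose that $\mu(\theta)>0$ and $S(m)\le0$. If $v(t)=-\mu$ for some $t$, then \eqref{eq:int} at that time gives $\sum_\tau q_\tau(\theta)\ge(m+20)\mu^2$. Otherwise $-\mu<v(m)\le0$ by continuity, and \eqref{eq:int} at $t=m$ gives $\sum_\tau q_\tau(\theta)\ge m\mu^2$. In either case $\theta$ is not plausible.

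Negating $\theta$ and all the $y^\tau$ preserves the shares and changes the signs of $\mu$ and $S$. Thus every plausible $\theta$ has $\mu(\theta)S(m)>0$, and we may assume that $S(m)>0$.

\textbf{Step 5: Plausible parameters share the ordering.}
Suppose that $\theta$ and $\theta'$ are plausible and have different orderings. By Step~4, they satisfy the assumptions of Step~3. Let $X(t)=\int_0^t(\langle q\rangle-M)$, and let $t_0$ be the last zero of $S$. Then $X(t_0)\ge0$ by \eqref{eq:int}, and $v>0$ on $(t_0,m]$. Define
\[
\varphi(v)=2\gamma v-2v^2\quad\text{for }0\le v\le\gamma/2,\qquad\varphi(v)=\gamma^2/2\quad\text{for }v\ge\gamma/2 .
\]
We show that $X+s\varphi(v)$ is nondecreasing on $[t_0,m]$. Since $v'=\tilde\xi/s$, this amounts to $X'\ge J:=\varphi(v)-\varphi'(v)\tilde\xi$. For $v<\gamma/2$, expanding gives $J=-2\gamma\kappa+2(\tilde\xi^2-\kappa^2)$. By \eqref{eq:two}, \eqref{eq:xi}, and $2\cdot1.05^2<20/9$,
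\[
X'\ge\min\{\gamma^2/2,\ -2\gamma\kappa+2\tilde\xi^2\}.
\]

If $v\ge\gamma/2$, then $J=\gamma^2/2$, and $-2\gamma\kappa+2\tilde\xi^2=2\gamma v-2\gamma\tilde\xi+2\tilde\xi^2\ge\gamma^2/2$. So $X'\ge J$.

If $v<\gamma/2$ and $\tilde\xi\ge0$, then $J\le\varphi(v)\le\gamma^2/2$ and $J\le-2\gamma\kappa+2\tilde\xi^2$. So $X'\ge J$.

If $v<\gamma/2$ and $\tilde\xi<0$, then $\kappa<\tilde\xi<0$, so $|\xi|\le|\tilde\xi|\le|\kappa|$. Averaging \eqref{eq:one} over $\theta$ and $\theta'$ gives $X'\ge-2\gamma\kappa\ge J$.

It follows that $X(m)\ge-s(m)\varphi(v(m))\ge-10\gamma^2\ge-10M$. That is, $\langle\sum_\tau q_\tau\rangle\ge(m-10)\langle\mu^2\rangle$. This contradicts the plausibility of both $\theta$ and $\theta'$, and the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem[Ariu et~al.(2021)]{Ariu2021}
Ariu, K., M. Kato, J. Komiyama, K. McAlinn, and C. Qin (2021): ``Policy Choice and Best Arm Identification: Asymptotic Analysis of Exploration Sampling,'' arXiv:2109.08229.

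\bibitem[Audibert et~al.(2010)]{Audibert2010}
Audibert, J.-Y., S. Bubeck, and R. Munos (2010): ``Best Arm Identification in Multi-Armed Bandits,'' in \emph{Conference on Learning Theory}.

\bibitem[Carpentier and Locatelli(2016)]{Carpentier2016}
Carpentier, A., and A. Locatelli (2016): ``Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem,'' in \emph{Conference on Learning Theory}.

\bibitem[Degenne(2023)]{Degenne2023}
Degenne, R. (2023): ``On the Existence of a Complexity in Fixed Budget Bandit Identification,'' in \emph{Conference on Learning Theory}.

\bibitem[Glynn and Juneja(2004)]{Glynn2004}
Glynn, P., and S. Juneja (2004): ``A Large Deviations Perspective on Ordinal Optimization,'' in \emph{Winter Simulation Conference}.

\bibitem[Goldberger(2026)]{Goldberger2026}
Goldberger, M. (2026): ``Fundamental Limitations of Fixed-Budget Best-Arm Identification,'' arXiv:2607.11635.

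\bibitem[Kasy and Sautmann(2021)]{Kasy2021}
Kasy, M., and A. Sautmann (2021): ``Adaptive Treatment Assignment in Experiments for Policy Choice,'' \emph{Econometrica}, 89, 113--132.

\bibitem[Kato(2025)]{Kato2025}
Kato, M. (2025): ``Minimax and Bayes Optimal Best-Arm Identification,'' arXiv preprint.

\bibitem[Kaufmann et~al.(2016)]{Kaufmann2016}
Kaufmann, E., O. Capp\'e, and A. Garivier (2016): ``On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models,'' \emph{Journal of Machine Learning Research}, 17, 1--42.

\bibitem[Khair and Komiyama(2026)]{Khair2026}
Khair, M., and J. Komiyama (2026): ``Rethinking Successive Rejects Algorithms,'' arXiv:2610.22051.

\bibitem[Komiyama(2022)]{Komiyama2022}
Komiyama, J. (2022): ``Suboptimal Performance of the Bayes Optimal Algorithm in Frequentist Best Arm Identification,'' arXiv:2202.05193.

\bibitem[Komiyama et~al.(2021)]{KAKQ2021}
Komiyama, J., K. Ariu, M. Kato, and C. Qin (2021): ``Rate-Optimal Bayesian Simple Regret in Best Arm Identification,'' arXiv:2111.09885.

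\bibitem[Komiyama et~al.(2025)]{KJH2025}
Komiyama, J., K. Jang, and J. Honda (2025): ``Rate-Optimal Design for Anytime Best Arm Identification,'' arXiv:2510.23199.

\bibitem[Komiyama et~al.(2022)]{KTH2022}
Komiyama, J., T. Tsuchiya, and J. Honda (2022): ``Minimax Optimal Algorithms for Fixed-Budget Best Arm Identification,'' in \emph{Advances in Neural Information Processing Systems}.

\bibitem[Li and Wan(2026)]{Li2026}
Li, Z., and Y. Wan (2026): ``Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations,'' arXiv:2611.41669.

\bibitem[Qin(2022)]{Qin2022}
Qin, C. (2022): ``Open Problem: Optimal Best Arm Identification with Fixed Budget,'' in \emph{Conference on Learning Theory}.

\bibitem[Wang et~al.(2024)]{Wang2024}
Wang, P.-A., K. Ariu, and A. Proutiere (2024): ``On Universally Optimal Algorithms for A/B Testing,'' in \emph{International Conference on Machine Learning}.

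\end{thebibliography}

\end{document}
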